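# Short facet proofs for the edge-weighted maximal clique problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the theorem of Park, Lee and Park that determines which tree and star inequalities define facets of the polytope of cliques with at most $b$ nodes. The proof holds for $b\ge2$ and replaces sequential lifting by one four-term identity. We also obtain their projection formula without computing extreme rays. For $b\ge4$, we give exact conditions under which their sunflower and 2-partition inequalities define facets in the edge variables. The published sunflower statement needs an additional hypothesis, as a ten-node example shows.

*Keywords:* Integer programming; Boolean quadric polytope; Tree inequality; Facet; Projection

## 1. Introduction

Let $G=(V,E)$ be a complete graph with edge weights $c_e$, and let $b$ be an integer. The *edge-weighted maximal clique problem* asks for a set of at most $b$ nodes whose edges have the largest total weight. Its natural formulation has one variable $y_e$ for each edge. Adding node variables gives the extended formulation

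$$
\begin{aligned}
\max\ &\sum_{e\in E}c_ey_e\\
\text{s.t. }&\sum_{i\in V}x_i\le b,\\
&y_{ij}\le x_i,\quad y_{ij}\le x_j,\quad x_i+x_j-y_{ij}\le1\qquad(ij\in E),\\
&x\in\{0,1\}^V,\quad y\in\{0,1\}^E .
\end{aligned}
$$

Write $\mathrm{ECP}_b$ for the convex hull of its solutions and $\mathrm{CP}_b$ for the projection of $\mathrm{ECP}_b$ onto the edge variables.

Park, Lee and Park (1996) determined which tree and star inequalities define facets of $\mathrm{ECP}_b$ (their Theorem 3.3). We regard this as their main theorem, and our first aim is to prove it simply. Their argument for trees starts from a facet of a restricted polytope, obtained by the method of Johnson et al. (1993). It then lifts the remaining variables in a prescribed order, with an induction that repeatedly removes the leaves of the tree.

Our proof needs no restricted polytope, lifting or induction. Once the variables of the tree are complemented, the tight solutions are described by subtrees. Each quadratic coefficient of an equation of the face is then an alternating sum of four zeros.

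We also treat the other principal results of that paper. These are the projection formula used to compare the formulations (Corollary 4.3 there) and the two facet theorems for $\mathrm{CP}_b$ (Theorems 5.1 and 5.2 there), whose proofs were left to a working paper. Their Theorem 5.1 is false as printed, so it cannot be proved in full. We identify its exceptions exactly and prove it in every other case.

Section 2 recalls earlier work and two standard facts. Section 3 proves the main theorem. The projection is computed in Section 4, and the facets of $\mathrm{CP}_b$ are treated in Section 5. Section 6 closes with some remarks.

We end this section with notation. Throughout, $p=|V|\ge3$ and $b\ge2$. The set of edges inside $S$ is $E(S)$, the set of edges between disjoint sets $S$ and $T$ is $[S:T]$, and $\delta(i)$ is the set of edges at $i$. We put $y(F)=\sum_{e\in F}y_e$ and abbreviate $Y\cup\{i\}$ to $Y+i$.

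A solution is identified with its node set $X$, so that $y_{ij}=x_ix_j$. An affine function $g$ of $(x,y)$ is thereby a multilinear polynomial of degree at most two,

$$
g(X)=g_0+\sum_{i\in X}g_i+\sum_{ij\in E(X)}g_{ij}.
$$

For $\mathrm{CP}_b$ the terms $g_i$ are absent. The *slack* $f$ of an inequality is its right side minus its left side. A *root* is a set $X$ with $|X|\le b$ and $f(X)=0$.

## 2. Previous study on the two polytopes

Dijkhuizen and Faigle (1993) studied $\mathrm{CP}_b$. They used the degree constraints $y(\delta(i))\le b-1$ and, among others, the triangle, Z- and W-inequalities. For distinct nodes labelled $1,\dots,5$, these are

$$
\begin{aligned}
y_{12}+y_{23}-y_{13}&\le1,\\
y_{12}+y_{23}+y_{34}-y_{13}-y_{24}&\le1,\\
y_{12}+y_{23}+y_{34}+y_{45}-y_{13}-y_{24}-y_{35}&\le1 .
\end{aligned}\tag{1}
$$

Without the cardinality constraint, $\mathrm{ECP}_b$ is the Boolean quadric polytope of Padberg (1989). The tree inequalities are due to Johnson et al. (1993). Further facets of $\mathrm{ECP}_b$ appear in Macambira and de Souza (2000), Hunting et al. (2001), Sørensen (2004) and Djeumou Fomeni (2015). We know of no proof of the tree theorem shorter than the one below. We have not, however, examined the proofs in Johnson et al., in these later papers or in the working paper, so our direct comparison is with Park et al. (1996).

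We use two standard facts. The first is the usual indirect facet criterion (Nemhauser and Wolsey, 1988). A polynomial $g$ as above that vanishes on all sets of at most two nodes is zero, so both polytopes are full-dimensional. Hence a valid inequality with nonconstant slack $f$ defines a facet exactly when its roots span the hyperplane $f=0$. Equivalently:

> *every affine function that vanishes on the roots is a multiple of $f$.*

The second is the second difference of a quadratic pseudo-Boolean function (see Boros and Hammer, 2002). For distinct $i,j\notin Y$,

$$
g_{ij}=g(Y+i+j)-g(Y+i)-g(Y+j)+g(Y).\tag{2}
$$

Indeed, every monomial other than $x_ix_j$ omits $x_i$ or $x_j$, and therefore cancels.

Several other ingredients are also known. Complementing variables is the switching operation (see Padberg, 1989). Counting the components of a forest is a familiar way to validate tree inequalities. A path, taken with and without each of its ends, also occurs in the square inequalities of Lange and Andres (2017) for a different polytope. Products of consecutive integers, used in Section 5, underlie the inequalities of Padberg (1989) and Boros and Hammer (1993).

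## 3. Facets of $\mathrm{ECP}_b$

Park et al. (1996) state the tree part of the following theorem for $b\ge3$. Our proof also covers $b=2$.

**Theorem 3.1.**

1. (Tree inequality) *Let $T=(N,F)$ be a tree in $G$ with $|N|=b+1$ and degrees $d_i$. The inequality*
$$
y(F)\le\sum_{i\in N}(d_i-1)x_i\tag{3}
$$
*is valid for $\mathrm{ECP}_b$. It defines a facet if and only if $p=b+1$ or $T$ is not a star.*

2. (Star inequality) *For $r\in V$, the inequality*
$$
y(\delta(r))\le(b-1)x_r\tag{4}
$$
*is valid for $\mathrm{ECP}_b$. It defines a facet if and only if $b\le p-1$.*

**Proof.**

1\. Put $z_i=1-x_i$ for $i\in N$ and $z_u=x_u$ for $u\notin N$. In this part, polynomials are written in $z$, and a solution $X$ is represented by the support of $z$. This support is $C\cup U$, where $C=N\setminus X$ and $U=X\setminus N$. The condition $|X|\le b$ becomes $|U|<|C|$, so $C$ is nonempty. Since $|F|=|N|-1$, the slack of (3) is

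$$
f=\sum_{i\in N}z_i-\sum_{ij\in F}z_iz_j-1=(\text{number of components of }T[C])-1 .
$$

Thus (3) is valid, and *its roots are the sets $C\cup U$ in which $C$ is the node set of a subtree and $|U|<|C|$.*

Suppose that $p=b+1$ or that $T$ is not a star, and let $g$ vanish on the roots. As $f(\emptyset)=-1$, we may add a multiple of $f$ to $g$ so that $g(\emptyset)=0$ too. For each pair of nodes, apply (2) with the following set $Y$.

| Pair | $Y$ |
|---|---|
| $i,j\in N$ | the interior nodes of the $i$–$j$ path in $T$ (possibly none) |
| $i\in N$, $u\notin N$ | $\{j,k\}$, where $i,j,k$ is a path in $T$ |
| $u,v\notin N$ | $N$ |

The second row arises only if $p>b+1$. Its path then exists, for otherwise $T$ would be a star with centre $i$.

In each row, the four sets in (2) are roots or empty. So all quadratic coefficients of $g$ vanish. It follows that $g_i=g(\{i\})=0$ for $i\in N$, and $g_u=g(N+u)-g(N)=0$ for $u\notin N$. Hence $g=0$, and (3) defines a facet.

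Conversely, let $T$ be a star with centre $r$, and let $u\notin N$. A root with $u\in U$ has $|C|\ge2$, so $r\in C$ and $x_r=0$. Thus $y_{ru}$ vanishes on all roots, and it is not a multiple of $f$.

2\. The slack is $f=x_r(b-|X|)\ge0$. The roots are the solutions that avoid $r$ and the $b$-sets that contain $r$.

Let $g$ vanish on the roots. It vanishes on all sets of at most two nodes avoiding $r$, so $g=x_r\big(g_r+\sum_{j\ne r}g_{rj}x_j\big)$. If $b\le p-1$, any two nodes $j,k\ne r$ can be exchanged in some $b$-set containing $r$. Hence all $g_{rj}$ have a common value $\gamma$. Then $g_r=-(b-1)\gamma$, and $g=-\gamma f$.

If $b\ge p$, no root other than $V$ contains $r$. So $x_r-y_{rj}$ vanishes on the roots for any $j\ne r$. It is not a multiple of $f$, because $p\ge3$. □

## 4. Comparison of the two formulations

For integers $m,n\ge1$, let $Q_{m,n}$ consist of the points $(x,y)$ with $y\ge0$ that satisfy

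$$
y([\{i\}:A])-y(E(A))\le x_i\qquad(i\in V,\ A\subseteq V\setminus\{i\},\ 1\le|A|\le m),\tag{5}
$$

$$
\sum_{i\in S}x_i-y(E(S))\le1\qquad(S\subseteq V,\ 1\le|S|\le n).\tag{6}
$$

Park et al. (1996) project $Q_{m,n}$ by classifying the extreme rays of its projection cone and applying a theorem of Balas and Pulleyblank (1983). It is enough to choose the node variables as small as possible. This is the monotone case of Fourier–Motzkin elimination.

**Theorem 4.1.** *A vector $y\ge0$ lies in the projection of $Q_{m,n}$ if and only if*

$$
\sum_{i\in S}\big(y([\{i\}:S_i])-y(E(S_i))\big)-y(E(S))\le1\tag{7}
$$

*for all $S\subseteq V$ with $1\le|S|\le n$ and all choices of $S_i\subseteq V\setminus\{i\}$ with $1\le|S_i|\le m$.*

**Proof.** Let $\ell_i$ be the maximum over $A$ of the left side of (5). Then (5) says that $x\ge\ell$, while (6) stays true when $x$ decreases. So $y$ is in the projection exactly when $x=\ell$ satisfies (6). The maxima for different $i$ are taken independently, so this condition is (7). □

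**Corollary 4.2.** *Every point of $Q_{2,2}$ that satisfies the star inequalities also satisfies $0\le y\le1$, the degree constraints and (1). Thus these $O(p^3)$ constraints give an LP bound at least as tight as that of the natural formulation with all triangle, Z- and W-inequalities.*

**Proof.** The three inequalities (1) are the following cases of (7):

- $S=\{1,3\}$ and $S_1=S_3=\{2\}$;
- $S=\{2,4\}$, $S_2=\{1,3\}$ and $S_4=\{3\}$;
- $S=\{2,4\}$, $S_2=\{1,3\}$ and $S_4=\{3,5\}$.

By (6), $x_i\le1$. So (5) gives $y_e\le1$, and (4) gives the degree constraints. □

Section 4 of Park et al. (1996) makes this comparison with $\sum_ix_i\le b$ in place of the star inequalities. That constraint does not imply the degree constraints when $b<p$. The point with all coordinates $b/p$ satisfies it and lies in $Q_{2,2}$, yet has $y(\delta(i))=b-b/p>b-1$. Their algorithm does include the star inequalities.

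## 5. Facets of $\mathrm{CP}_b$

In this section $b\ge4$. Put $B(k)=k(k-1)/2$. For an integer $k$, this is nonnegative, and it is zero exactly when $k\in\{0,1\}$.

Let $S$ and the sets $S_i$, $i\in S$, be nonempty. We call the $S_i$ *petals* and the nodes outside $S$ *points*. Inequality (7) is a *sunflower inequality* if

- (a) every petal consists of points;
- (b) a petal with only one point is contained in every petal;
- (c) $|S_i\cap S_j|\le1$ whenever $i\ne j$.

The case $|S|=|S_i|=1$ is a bound $y_{il}\le1$. It is not a facet, since $y_{ik}=y_{lk}$ on its face for any third node $k$. We call all other sunflower inequalities *nontrivial*.

Two distinct points are *linked* if they lie in a common petal. By (c), that petal is unique. A pair $i,j\in S$ is *blocked* if $S_i\cap S_j=\emptyset$ and every point of $S_i$ is linked to every point of $S_j$.

**Theorem 5.1.** *For $b\ge4$, a nontrivial sunflower inequality is valid for $\mathrm{CP}_b$, and it defines a facet if and only if no pair is blocked.*

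**Proof.** Put $s=|X\cap S|$ and $t_i=|X\cap S_i|$. Since $B(k-x)=B(k)-kx+x$ for $x\in\{0,1\}$, the slack is

$$
f=B(s-1)+\sum_{i\in S}B(t_i-x_i)\ge0.\tag{8}
$$

So a solution $X$ is a root exactly when $s\in\{1,2\}$, $t_i\in\{1,2\}$ for $i\in S\cap X$, and $t_k\le1$ for $k\in S\setminus X$.

Suppose that a root contains a blocked pair $i,j$. Then $X\cap S=\{i,j\}$, and $X$ contains points $l\in S_i$ and $m\in S_j$. These lie in a third petal $S_k$, contradicting $t_k\le1$. Hence $y_{ij}$ vanishes on the roots. It is not a multiple of $f$, whose constant term is 1, so the face is not a facet.

Now suppose that no pair is blocked, and let $g$ vanish on the roots. After subtracting $g_0f$, we have $g(X)=\sum_{e\in E(X)}g_e$. Call $e$ *cleared* once $g_e=0$ is known. A root with just one uncleared edge clears that edge. We clear all edges in four steps, using roots of at most four nodes.

*Step 1: edges associated with one petal or two intersecting petals.* For distinct $l,m\in S_i$, the root $\{i,l\}$ clears $il$, and then $\{i,l,m\}$ clears $lm$. The first also applies when $S_i=\{l\}$. For $l\in S_i\cap S_j$, the root $\{i,j,l\}$ clears $ij$.

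*Step 2: edges $iv$, with $i\in S$ and $v$ a point outside $S_i$.* If $v$ is linked to some $l\in S_i$ through $S_j$, use the root $\{i,j,l,v\}$. Otherwise there are two cases.

- If $S_i$ contains distinct points $l,m$, then (2) with $Y=\{i,m\}$ clears $lv$. The root $\{i,l,v\}$ then clears $iv$.
- If $S_i=\{l\}$, nontriviality provides $j\in S\setminus\{i\}$. By (b), every petal contains $l$, so none contains $v$. Now (2) with $Y=\{j,l\}$ clears $iv$.

*Step 3: edges between unlinked points.* If one of the points is $l\in S_i$ and the other is $v$, use $\{i,l,v\}$. Then, for points $u,v$ in no petal, use $\{i,l,u,v\}$ with any $i\in S$ and $l\in S_i$.

*Step 4: edges $ij$ with $S_i\cap S_j=\emptyset$.* The pair is not blocked, so some $l\in S_i$ and $m\in S_j$ are unlinked. Use $\{i,j,l,m\}$.

Thus $g=0$. □

**Example.** Take four points and six nodes in $S$, with the six two-element sets of points as petals. Conditions (a)–(c) hold, but complementary petals give a blocked pair. This sunflower inequality on ten nodes is therefore not a facet for any $b\ge4$, contrary to Theorem 5.1 of Park et al. (1996).

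By (b) and (c), a blocked pair needs at least four further petals to link its points. So their statement is correct for nontrivial inequalities with $|S|\le5$. It is also correct for nontrivial inequalities whose petals meet pairwise. In the remaining cases there is a simple repair.

**Proposition 5.2.** *For $b\ge4$, deleting the terms $-y_{ij}$ of all blocked pairs from a nontrivial sunflower inequality gives a valid inequality that defines a facet of $\mathrm{CP}_b$.*

**Proof.** The new slack $f'(X)$ is $f(X)$ minus the number of blocked pairs in $R=X\cap S$. For validity we may assume $R\ne\emptyset$. Let the graph of unblocked pairs on $R$ have $c$ components. Then $R$ contains at most $B(s)-(s-c)=B(s-1)+c-1$ blocked pairs. By (8), it suffices to show that $\sum_{k\in S}B(t_k-x_k)\ge c-1$.

Choose one node from each component. A chosen node $i$ with $t_i=0$ contributes $B(-1)=1$. For each of the other chosen nodes, say $h$ in number, pick a point $l_i\in X\cap S_i$. These points are distinct and pairwise linked. If $S_k$ contains $l_i$ and $l_j$, then neither $i,k$ nor $j,k$ is blocked. As $i$ and $j$ lie in different components, $k\notin R$. The indices outside $R$ therefore contribute at least $B(h)\ge h-1$. The total is at least $(c-h)+(h-1)=c-1$.

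Since $0\le f'\le f$ on solutions, all old roots remain roots. Steps 1–4 thus apply, with $f'$ in place of $f$, and clear every edge except the blocked pairs. A blocked pair $i,j$ is cleared by the new root $\{i,j,l\}$, where $l\in S_i$. □

Finally, for disjoint nonempty sets $S,T\subseteq V$, consider the *2-partition inequality*

$$
y([S:T])-y(E(S))-2y(E(T))\le1.\tag{9}
$$

**Theorem 5.3.** *For $b\ge4$, inequality (9) is valid for $\mathrm{CP}_b$, and it defines a facet if and only if $|S|\ge2$.*

**Proof.** With $s=|X\cap S|$ and $t=|X\cap T|$, the slack is $B(s-t)+B(t-1)\ge0$. The roots are the solutions with $t\in\{1,2\}$ and $s-t\in\{0,1\}$.

Let $|S|\ge2$, and normalize $g$ as in Theorem 5.1. In what follows, $i,j\in S$, $l,m\in T$ and $u,v\notin S\cup T$ denote distinct nodes. The roots $\{i,l\}$, $\{i,j,l\}$ and $\{i,j,l,m\}$ successively clear all edges of the types $il$, $ij$ and $lm$. Identity (2) with $Y=\{j,l\}$ clears $iu$. Then $\{i,l,u\}$ clears $lu$, and $\{i,l,u,v\}$ clears $uv$. Thus $g=0$.

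If $|S|=1$, then either (9) is a bound $y_e\le1$, or $y_{lm}$ vanishes on all roots for distinct $l,m\in T$. In neither case is the face a facet. □

## 6. Concluding remarks

The tree theorem follows from a description of the roots and three uses of identity (2). The proof also explains the exceptional case. Only the second row of the table can fail, and it fails exactly at the centre of a star.

For $b\ge4$, the same identity and roots of at most four nodes decide which sunflower and 2-partition inequalities define facets. We have not determined which instances of (7) outside the sunflower family do so.
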